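# ON REPRODUCING KERNELS AND THE PARAMETRIC RATE IN DENSITY ESTIMATION OVER CONVEX CLASSES

Claude

*Autonomous unpublished manuscript*

A convex class of densities can be estimated uniformly at the rate $n^{-1/2}$ in $L_p$, $1\le p\le2$, if and only if it has a reproducing kernel whose standard deviation is uniformly bounded in $L_p$. For $p=2$ the best such kernel gives the exact minimax constant, and this settles a conjecture of Hasminskii and Ibragimov. For uniformly bounded convex classes with rapidly decreasing Kolmogorov diameters, kernel estimators remain asymptotically exactly minimax in $L_2$, outside a set of sample sizes of logarithmic density zero. For $2<p<\infty$ the equivalence fails, but the exact constant is found for band-limited densities.

*Key words and phrases.* Density estimation, exact minimax constant, reproducing kernel, Kolmogorov diameter, information bound.

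## 1. Introduction

This paper asks which infinite-dimensional classes of densities can be estimated at the parametric rate, and with what constant.

Let $X_1,\dots,X_n$ be independent observations in $R^k$ whose common density $f$ belongs to a known nonempty set $\Sigma\subset L_p$, $1\le p<\infty$. Put

$$\Delta_n(p)=\inf_{f_n}\sup_{f\in\Sigma}E_f\|f_n-f\|_p^p,\tag{1.1}$$

where the infimum extends over all estimators.

Let $\Sigma_\Lambda$ consist of the densities whose characteristic functions vanish outside a symmetric convex body $\Lambda$. For this class Ibragimov and Hasminskii (1982) proved that $n\Delta_n(2)\to(2\pi)^{-k}\operatorname{meas}\Lambda$. In Hasminskii and Ibragimov (1990), cited below as HI, they attributed the phenomenon to a representation

$$f(x)=\int K(x,y)f(y)\,dy,\qquad f\in\Sigma.\tag{1.2}$$

They conjectured that for other classes with a kernel $K(x,y)=K_1(x-y)$ the limit equals $K_1(0)$. They also asked for exact asymptotics for more general $\Sigma$ and for $p\ne2$ (HI, Section 6, items 1 and 5).

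A good kernel in (1.2) clearly gives the rate $n^{-1/2}$. Our main result, Theorem 2, is the converse. If $\Sigma$ is convex and $1\le p\le2$, this rate is possible only when such a kernel exists. The best kernel gives the exact constant for $p=2$, and gives it within a factor $\sqrt{\pi/2}$ for $p<2$. No smoothness, compactness or bound on likelihood ratios is assumed. The case $p=1$ describes all convex classes having the $L_1$ rate that Devroye and Györfi (1985) had hoped for on $\Sigma_\Lambda$.

The other results are as follows.

- For uniformly bounded convex classes with rapidly decreasing diameters, approximately reproducing kernels are asymptotically exactly minimax in $L_2$ for almost all $n$, in the sense of logarithmic density (Theorem 3 and its corollary).
- For a convex translation-invariant class, $n\Delta_n(2)$ tends to $(2\pi)^{-k}$ times the measure of its spectrum. For the class of all densities reproduced by $K_1$, the conjecture therefore holds precisely when $\hat K_1$ is almost everywhere the indicator of an open set (Theorem 4).
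- The exact $L_2$ asymptotics are found for normal location mixtures (Theorem 5).
- Theorem 2 extends neither to $p>2$ nor, for $p=2$, to any slower rate (Theorem 6).
- For $\Sigma_\Lambda$ the exact constant is found for all $2<p<\infty$ (Theorem 7).

We write $\hat f(t)=\int e^{itx}f(x)\,dx$ and $\mu_p=E|Z|^p$, where $Z$ is standard normal. The letters $c,C$ denote positive constants.

## 2. Upper bounds

For a single linear functional on a convex class, affine estimators are known to be nearly minimax. See Ibragimov and Hasminskii (1984), Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). The exchange of minimum and maximum used below comes from this work.

For a whole function, the optimality results for linear methods known to us require special geometry. They concern ellipsoids [Efroimovich and Pinsker (1982), Schipper (1996)], quadratically convex sets [Donoho, Liu and MacGibbon (1990)] and ellitopes [Juditsky and Nemirovski (2018)].

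By a *kernel estimator* we mean $n^{-1}\sum_jK(x,X_j)$, where $K$ is an arbitrary Borel function. Put

$$b_{K,f}(x)=E_fK(x,X_1)-f(x),\qquad \sigma^2_{K,f}(x)=\operatorname{Var}_fK(x,X_1).$$

We say that $K$ *reproduces* $f$ if $b_{K,f}=0$ almost everywhere. Define

$$A_n(p)=\inf_K\sup_{f\in\Sigma}\int\big(nb_{K,f}^2+\sigma_{K,f}^2\big)^{p/2}dx,\qquad V_p=\inf_{K\text{ reproducing }\Sigma}\ \sup_{f\in\Sigma}\int\sigma_{K,f}^p\,dx,$$

with $\inf\emptyset=\infty$. The sequence $A_n(p)$ is nondecreasing, and $A_n(2)/n$ is the minimax risk among kernel estimators. By Jensen's inequality,

$$n^{p/2}\Delta_n(p)\le A_n(p)\le V_p,\qquad 1\le p\le2.\tag{2.1}$$

We compare $V_p$ with the Cramér–Rao bounds of finite-dimensional subfamilies. Call $(h,v)$ a *regular subfamily* if $v=(v_1,\dots,v_d)^T$ has linearly independent components and $h+\theta^Tv\in\Sigma$ for all $\theta$ near $0$. Then $v/h$ is bounded (with $0/0=0$) and $\int v=0$. Put

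$$I=\int\frac{vv^T}{h},\qquad s^2_{h,v}(x)=v(x)^TI^{-1}v(x),\qquad J_p=\sup_{(h,v)}\int s_{h,v}^p\,dx.$$

If $K$ reproduces $\Sigma$, then $\int K(x,y)v(y)\,dy=v(x)$. Bessel's inequality in $L_2(h)$ gives

$$s_{h,v}\le\sigma_{K,h}\quad\text{a.e.}\tag{2.2}$$

Thus $J_p\le V_p$ for every $p$.

**THEOREM 1.** *Let $\Sigma$ be convex and $1\le p\le2$. Then $V_p=J_p$. If this value is finite, the infimum defining $V_p$ is attained.*

**PROOF.** Assume $J_p<\infty$. We construct a kernel first for finitely many densities, then for countably many, and then for all of $\Sigma$.

*Step 1.* Let $f_1,\dots,f_m\in\Sigma$, and let $\pi_i>0$ be weights with sum 1. Put $h=\sum\pi_if_i$, and let $v$ be a basis of the span of the functions $f_i-h$. By convexity, $(h,v)$ is a regular subfamily. The kernel

$$K(x,y)=h(x)+v(x)^TI^{-1}v(y)/h(y)$$

reproduces each $f_i$, and

$$\sum_i\pi_i\sigma_{K,f_i}^2(x)\le\int(K(x,y)-h(x))^2h(y)\,dy=s_{h,v}^2(x).$$

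Since $p\le2$, concavity gives

$$\sum_i\pi_i\int\sigma_{K,f_i}^p\le\int s_{h,v}^p\le J_p.\tag{2.3}$$

For finitely many real convex functions $\Phi_i$ on a convex set, the separation theorem yields

$$\inf_K\max_i\Phi_i(K)=\max_\pi\inf_K\sum_i\pi_i\Phi_i(K).\tag{2.4}$$

Apply this to $\Phi_i(K)=\int\sigma_{K,f_i}^p$, on the set of kernels which reproduce $f_1,\dots,f_m$ and make every $\Phi_i$ finite. Zero weights cause no difficulty: replace $\pi_i$ by $(1-\eta)\pi_i+\eta/m$ and let $\eta\to0$. We obtain a kernel $K_m$ which reproduces $f_1,\dots,f_m$ and satisfies

$$\int\sigma_{K_m,f_i}^p\le J_p+1/m,\qquad i\le m.\tag{2.5}$$

*Step 2.* Take a sequence $f_1,f_2,\dots$ dense in $\Sigma$ for the norm $\|\cdot\|_1+\|\cdot\|_p$, with the corresponding kernels $K_m$. Let $\mathscr H=\bigoplus_iL_2(f_i)$. Define $u_m(x)\in\mathscr H$ to have components

$$2^{-i}\big[(J_p+1)^{1/p}+\|f_i\|_p\big]^{-1}K_m(x,\cdot)\quad\text{for }i\le m,$$

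and zero components for $i>m$. By (2.5), the function $\|u_m(x)\|_{\mathscr H}$ has $L_p$ norm at most 1.

We use a familiar substitute for weak compactness, which also works for $p=1$ [cf. Delbaen and Schachermayer (1994)]. Fix a bounded positive density $w$ and put

$$\Psi(u)=\int\big(1+\|u(x)\|_{\mathscr H}^2\big)^{1/2}w(x)\,dx.$$

The infima $a_m$ of $\Psi$ over $\operatorname{conv}\{u_m,u_{m+1},\dots\}$ increase to a finite limit. Choose $\tilde u_m$ in this convex hull with $\Psi(\tilde u_m)\le a_m+1/m$. Then

$$\tfrac12\Psi(\tilde u_m)+\tfrac12\Psi(\tilde u_l)-\Psi\big(\tfrac12(\tilde u_m+\tilde u_l)\big)\to0,\qquad m,l\to\infty.$$

The function $(1+\|u\|^2)^{1/2}$ is uniformly convex on bounded sets, and the set $\{\|\tilde u_m\|_{\mathscr H}>R\}$ has $w$-measure at most $C/R$. Hence $\tilde u_m$ is Cauchy in $w$-measure, and a subsequence converges almost everywhere.

Along this subsequence, the corresponding convex combinations $\tilde K_m(x,\cdot)$ converge in every $L_2(f_i)$, for almost every $x$. They also converge in measure with respect to $w(x)\sum_i2^{-i}f_i(y)\,dx\,dy$, so the limit $K$ can be taken jointly Borel. This kernel reproduces every $f_i$. By (2.5), convexity and Fatou's lemma, $\int\sigma_{K,f_i}^p\le J_p$.

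*Step 3.* Let $f\in\Sigma$. Choose members $g_l$ of the dense sequence which converge to $f$ in $L_1$, in $L_p$ and almost everywhere. Two applications of Fatou's lemma give

$$\int\Big(\int(K(x,y)-f(x))^2f(y)\,dy\Big)^{p/2}dx\le J_p.$$

Moreover,

$$\Big|\int K(x,y)(f-g_l)(y)\,dy\Big|\le\|f-g_l\|_1^{1/2}\Big(\int K^2(x,y)(f+g_l)(y)\,dy\Big)^{1/2}.$$

The right side tends to zero in $L_p$. Therefore $K$ reproduces $f$, and $\int\sigma_{K,f}^p\le J_p$. □

## 3. Lower bounds

The lower bounds in HI rest on Fano's lemma. With local entropies, that method gives the order of $\Delta_n(2)$ for convex classes of densities bounded above and away from zero [Shrotriya and Neykov (2022)]. Exact constants call for Fisher information instead.

A regular subfamily is locally asymptotically normal at $h$. The Hájek–Le Cam theorem [van der Vaart and Wellner (1996), Theorem 3.11.5] says that its asymptotic minimax risk is at least that of the Gaussian limit. For our loss this means

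$$\liminf_nn^{p/2}\Delta_n(p)\ge E\|\xi^Tv\|_p^p=\mu_p\int s_{h,v}^p,\qquad \xi\sim N(0,I^{-1}),\tag{3.1}$$

for every $1\le p<\infty$. Combining (3.1), (2.1) and Theorem 1, we obtain the main result.

**THEOREM 2.** *Let $\Sigma\subset L_p$ be any convex class of densities, $1\le p\le2$. Then, with infinite values allowed,*

$$\mu_pV_p\le\liminf_nn^{p/2}\Delta_n(p)\le\sup_nn^{p/2}\Delta_n(p)\le V_p.$$

*Thus $\Delta_n(p)=O(n^{-p/2})$ if and only if $\Sigma$ has a reproducing kernel with $\sup_f\|\sigma_{K,f}\|_p<\infty$. For $p=2$,*

$$\lim_nn\Delta_n(2)=\inf_{K\text{ reproducing }\Sigma}\ \sup_{f\in\Sigma}\big\{E_f\|K(\cdot,X_1)\|_2^2-\|f\|_2^2\big\}.$$

*When the limit is finite, it is attained by one kernel which does not depend on $n$.*

For analytic classes $V_p$ is usually infinite, and a version for finite samples is needed. It involves Kolmogorov's diameters. Let $N(\varepsilon)$ be the least dimension of a linear space which approximates every $f\in\Sigma$ within $\varepsilon$ in the norm $\|\cdot\|_1+\|\cdot\|_p$. Put $c_2=1$, and $c_p=p+1$ for $p<2$.

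**THEOREM 3.** *Let $1\le p\le2$. Let $\Sigma$ be convex, with $\|f\|_p\le B$ on $\Sigma$ and $N(\varepsilon)<\infty$ for all $\varepsilon>0$. Fix $\varepsilon,\eta\in(0,1/2]$ and put $d=N(\varepsilon)$. If $m\ge640\,d^3\eta^{-4}n$, then*

$$A_n(p)^{1/p}\le\frac{\big(c_p\,m^{p/2}\Delta_m(p)\big)^{1/p}}{1-\eta}+\frac{C(1+B)\,d^4n^{3/2}\varepsilon}{\eta},\tag{3.2}$$

*where $C$ is an absolute constant.*

**PROOF.** *Coordinates.* Choose an approximant for each $f\in\Sigma$. Within the span of these approximants, select among them a basis whose determinant has modulus at least half the supremum. By Cramer's rule there are $f_1,\dots,f_d\in\Sigma$, with repetitions if necessary, such that every $f\in\Sigma$ is within $3d\varepsilon$ of some $\sum a_if_i$ with $|a_i|\le2$. Integration shows that $|\sum a_i-1|\le3d\varepsilon$.

Put $g=d^{-1}\sum f_i$ and $v_i=f_i-g$. Then $\sum|v_i|\le2dg$, and any $f,h\in\Sigma$ satisfy

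$$f=h+a^Tv+r,\qquad |a|^2\le16d,\quad\|r\|_1\le Cd\varepsilon,\quad\|r\|_p\le C(1+B)d\varepsilon.\tag{3.3}$$

Let $\pi$ be a finitely supported prior on $\Sigma$, with mean $\bar f$. Put

$$h=(1-\eta)\bar f+\eta g,\qquad I=\int\frac{vv^T}h,\qquad\lambda=\frac1{16dn},\qquad s^2=v^T(I+\lambda)^{-1}v.$$

The admixture of $g$ ensures that $|v|/h\le2d/\eta$.

*The lower bound.* Let $\delta=\eta^2/(2d)$. For $\theta\in[-\delta,\delta]^d$, the function $h_\theta=h+\theta^Tv$ is a convex combination of $\bar f,f_1,\dots,f_d$. Also $h_\theta\ge(1-\eta)h$, so its information matrix is at most $I/(1-\eta)$.

We follow the proof of the van Trees inequality [Gill and Levit (1995)]. Give the $\theta_i$ independent priors with density $\delta^{-1}\cos^2(\pi\theta_i/2\delta)$. Each has Fisher information less than $10/\delta^2\le m\lambda$. Hence the score $S$ of the joint density of $(\theta,X_1,\dots,X_m)$ satisfies

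$$ESS^T\le M:=m(I+\lambda)/(1-\eta).$$

Fix an estimator $T$ based on $m$ observations and a point $x$. Put $\xi=T(x)-h_\theta(x)$ and

$$\rho^2=v(x)^TM^{-1}v(x)=(1-\eta)s^2(x)/m.$$

Let $\xi_t$ be $\xi$ clipped to $[-t,t]$. Integration by parts in $\theta$ gives $E\xi_tS=v(x)P(|\xi|<t)$. Multiply by $v(x)^TM^{-1}$ and apply the Cauchy–Schwarz inequality:

$$\rho\,P(|\xi|<t)\le(E\xi_t^2)^{1/2}.$$

Letting $t\to\infty$ gives $E\xi^2\ge\rho^2$. Using $|\xi_t|\le t$ and integrating the tail gives $E|\xi|^p\ge\rho^p/(p+1)$. After integration over $x$,

$$(1-\eta)^{p/2}\|s\|_p^p\le c_p\,m^{p/2}\Delta_m(p).\tag{3.4}$$

*A kernel for the prior $\pi$.* Take

$$K(x,y)=h(x)+v(x)^T(I+\lambda)^{-1}v(y)/h(y).$$

By (3.3), $b_{K,f}=b_0+b_1$, where

$$b_0=-\lambda v^T(I+\lambda)^{-1}a,\qquad b_1=v^T(I+\lambda)^{-1}\int\frac{vr}{h}-r.$$

We have $\|b_1\|_p\le C(1+B)d^4n\varepsilon/\eta$. Since $\bar f\le h/(1-\eta)$, we also have

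$$nb_0^2\le\lambda v^T(I+\lambda)^{-2}v,\qquad E_\pi\sigma_{K,f}^2\le(1-\eta)^{-1}v^TI(I+\lambda)^{-2}v.$$

These two bounds add to at most $s^2/(1-\eta)$. Write $\Phi(K,f)=\int(nb_{K,f}^2+\sigma_{K,f}^2)^{p/2}$. The inequalities of Minkowski and Jensen give

$$\big(E_\pi\Phi(K,f)\big)^{1/p}\le(1-\eta)^{-1/2}\|s\|_p+C(1+B)d^4n^{3/2}\varepsilon/\eta.\tag{3.5}$$

By (3.4), this is at most the right side of (3.2).

*Removing the prior.* All these kernels lie in the convex set of kernels $h(x)+K'(x,y)$ with $h\in\Sigma$ and $|K'(x,y)|\le Dg(x)$, where $D=4d^2/(\eta\lambda)$. On this set $\Phi$ is convex in $K$, and

$$|b_{K,f}-b_{K,f'}|\le Dg\|f-f'\|_1+|f-f'|,\qquad|\sigma_{K,f}^2-\sigma_{K,f'}^2|\le3D^2g^2\|f-f'\|_1.$$

So the functions $\Phi(K,\cdot)^{1/p}$ are uniformly equicontinuous on the totally bounded set $\Sigma$. Apply (2.4) to a finite net of $\Sigma$ and let its mesh tend to zero. □

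A set $\mathscr N$ of integers has *logarithmic density one* if $\sum_{n\in\mathscr N,\,n\le M}n^{-1}\sim\ln M$.

**COROLLARY.** *Let $\Sigma$ be a convex class of uniformly bounded densities with more than one element. Let $1\le p\le2$, and suppose that $\ln N(\varepsilon)=o\big(\sqrt{\ln(1/\varepsilon)}\big)$. Then, along a set of $n$ of logarithmic density one,*

$$(c_p^{-1}-o(1))A_n(p)\le n^{p/2}\Delta_n(p)\le A_n(p).$$

*In particular, along such a set kernel estimators are asymptotically exactly minimax for $p=2$, and minimax within a factor $2+o(1)$ for $p=1$.*

**PROOF.** Write $A_n=A_n(p)$, so that $A_n\ge\Delta_1(p)>0$. Given a large $m$, take

$$\varepsilon=m^{-2},\qquad\eta=1/\ln m,\qquad Q(m)=640N(m^{-2})^3\ln^4m,\qquad n(m)=\lfloor m/Q(m)\rfloor.$$

The last term of (3.2) tends to zero. Thus $c_pm^{p/2}\Delta_m(p)\ge(1-o(1))A_{n(m)}$.

In the preceding proof $\int s^2/h=\operatorname{tr}I(I+\lambda)^{-1}\le d$. Since $h$ is a bounded density, Hölder's inequality gives $\|s\|_p\le C\sqrt d$. Using this bound in (3.5) and removing the prior, we find $\ln(A_M/A_1)=o(\sqrt{\ln M})$. Also $\ln Q(M)=o(\sqrt{\ln M})$.

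If $a$ is nondecreasing and constant on the negative axis, then

$$\int_0^U(a(u)-a(u-\omega))\,du\le\omega\,(a(U)-a(0)).$$

Take $a(u)=\ln A_{\lfloor e^u\rfloor}$ for $u\ge0$, $U=\ln M$ and $\omega=\ln(2Q(M))$. For a fixed large $m_0$ we get

$$\sum_{m_0\le m<M}m^{-1}\ln\big(A_m/A_{n(m)}\big)=o(\ln M).$$

The terms are nonnegative, so $A_m/A_{n(m)}\to1$ along a set of logarithmic density one. □

Suppose, for example, that the densities have uniformly bounded analytic continuations to a fixed strip and satisfy $f(x)\le Ce^{-c|x|}$. Piecewise Taylor polynomials give $N(\varepsilon)=O(\ln^{2k}(1/\varepsilon))$. The corollary thus covers every convex class of such densities, whatever constraints define it.

## 4. Two illustrations

Define the *spectrum* of $\Sigma$ as the open set

$$\Lambda(\Sigma)=\{t:\hat f(t)\ne0\text{ for some }f\in\Sigma\}.$$

Its role for convolution estimators goes back to Watson and Leadbetter (1963) and Davis (1977). The next theorem concerns all estimators.

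**THEOREM 4.** *If $\Sigma\subset L_2$ is convex and invariant under translations, then, with the value $\infty$ allowed,*

$$\lim_nn\Delta_n(2)=(2\pi)^{-k}\operatorname{meas}\Lambda(\Sigma).$$

**PROOF.** By Theorem 2 it suffices to compute $V_2$. If the spectrum has finite measure, convolution with the inverse Fourier transform of its indicator reproduces $\Sigma$. This gives the upper bound.

Conversely, let $K$ reproduce $\Sigma$, with $\int\sigma_{K,f}^2\le V<\infty$ for all $f\in\Sigma$. Let $\kappa(t,y)$ be the Fourier transform of $K(\cdot,y)$. Fix $f_1,\dots,f_l\in\Sigma$, with average $\bar f$. Let $w_T$ be the uniform density on $[0,T]^k$, $T=1,2,\dots$, and put $F_T=w_T*\bar f$.

Average $M$ translates of $\bar f$ by independent vectors with density $w_T$. The result belongs to $\Sigma$ and has mean $F_T$. Its expected squared norm is at most $\|F_T\|_2^2+\|\bar f\|_2^2/M$. Apply the variance bound to it, take expectations and let $M\to\infty$:

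$$(2\pi)^{-k}\iint|\kappa(t,y)|^2F_T(y)\,dy\,dt\le V+\|F_T\|_2^2\le V+T^{-k}.\tag{4.1}$$

For almost all $(t,z)$ we have $\int\kappa(t,y)f_j(y-z)\,dy=e^{itz}\hat f_j(t)$. Multiplying by $e^{-itz}w_T(z)$ and integrating gives

$$\int\kappa(t,y)e^{-ity}G_T(y)\,dy=\hat f_j(t),\qquad G_T=w_T*(e^{it\cdot}f_j).\tag{4.2}$$

For each $z$, $\|w_T(\cdot-z)-w_T\|_1\to0$. Hence $\|G_T-\hat f_j(t)F_T\|_1\to0$. Since $|G_T|\le lF_T$, it follows that $\int|G_T|^2/F_T\to|\hat f_j(t)|^2$. The Cauchy–Schwarz inequality in (4.2) now gives

$$\liminf_T\int|\kappa(t,y)|^2F_T(y)\,dy\ge1$$

for almost every $t$ at which some $\hat f_j$ is nonzero. By (4.1) and Fatou's lemma, the set of such $t$ has measure at most $(2\pi)^kV$. Countably many sets $\{\hat f\ne0\}$ cover $\Lambda(\Sigma)$, and the theorem follows. □

We can now decide the conjecture in HI. Let $K_1\in L_2$ be real, with $\|K_1\|_2^2=K_1(0)$, as the risk formula stated there requires. Let $\Sigma$ be the class of all densities with $K_1*f=f$, and suppose it is nonempty. Put $E=\{\hat K_1=1\}$, and let $E^\circ$ be the largest open set contained in $E$ up to a null set.

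Clearly $0\in\Lambda(\Sigma)\subset E^\circ$. Conversely, let $0\ne t\in E^\circ$. If $w$ is a density with $\hat w$ supported in a sufficiently small ball, then $w(x)(1+\cos tx)$ belongs to $\Sigma$, and its transform at $t$ equals $1/2$. Therefore

$$\lim_nn\Delta_n(2)=(2\pi)^{-k}\operatorname{meas}E^\circ.$$

By Plancherel's identity, *the limit equals $K_1(0)$ if and only if $\hat K_1$ is almost everywhere the indicator of an open set.* That set need not be convex or bounded.

Smoothness of $K_1$ does not suffice. Let $\hat K_1$ be the indicator of $[-1,1]\cup F\cup(-F)$, where $F\subset[2,3]$ is closed, nowhere dense and of positive measure. Then $K_1$ is entire, but the limit is $1/\pi<K_1(0)$.

Our second illustration uses Theorem 3. The order of the risk in the next theorem is known [Kim (2014), Kim and Guntuboyina (2022)]; we find the constant. Let $\omega_k$ be the volume of the unit ball.

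**THEOREM 5.** *Let $\Sigma$ consist of all location mixtures of the standard normal density $g$ on $R^k$. Then*

$$\Delta_n(2)\sim\frac{\omega_k}{(2\pi)^k}\,\frac{(\ln n)^{k/2}}n.$$

**PROOF.** Put $\gamma(t)=e^{-|t|^2/2}$, so that $|\hat f|\le\gamma$ on $\Sigma$. Take the convolution kernel whose transform is the indicator of $\{|t|^2\le\ln n\}$. Its integrated variance is at most the stated expression, and its integrated squared bias is $O((\ln n)^{k/2-1}/n)$.

For the lower bound, let the sample size be $m$ and put $T=\ln m$. Restrict the mixing distribution to the ball of radius $T^2$. Taylor expansion of $g(\cdot-z)$ in $z$ on unit cubes shows that this subclass has $N(m^{-2})\le(\ln m)^C$. By Theorem 3 with $\eta=1/\ln m$, it is enough to bound $A_n(2)$ for the subclass, with $n=\lfloor m/(\ln m)^{C'}\rfloor$.

Let $z$ be $N(0,T^2\mathrm{Id})$ conditioned on $|z|\le T^2$. Given $z$, let $Y$ have density $f=g(\cdot-z)$. For a kernel of finite maximal risk define $\kappa$ as before, and let

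$$\beta(t,z)=E[\kappa(t,Y)\mid z]-e^{itz}\gamma(t)$$

be the transform of its bias. Multiplying by $e^{-itz}$ and averaging, we get

$$\gamma\le(E|\beta|^2)^{1/2}+(E|\kappa|^2)^{1/2}\rho,\qquad\rho^2=E\big|E[e^{-itz}\mid Y]\big|^2.$$

Without the conditioning on $|z|$, we would have $\rho^2=\exp\{-|t|^2T^2/(1+T^2)\}$. The conditioning changes the joint law by $O(e^{-cT^2})$ in variation. It changes $\rho^2$ by the same order, because

$$\rho^2=\sup_{|\varphi|\le1}E\big\{2\operatorname{Re}(e^{-itz}\varphi(Y))-|\varphi(Y)|^2\big\}.$$

So, uniformly for $|t|^2\le\ln n-\ln\ln n$, we have $\rho\sim\gamma$ and

$$nE|\beta|^2+E|\kappa|^2\ge\frac{\gamma^2}{n^{-1}+\rho^2}=1-o(1).$$

Integration over this ball gives

$$E\big\{n\|b_{K,f}\|_2^2+\|\sigma_{K,f}\|_2^2+\|f+b_{K,f}\|_2^2\big\}\ge(1-o(1))(2\pi)^{-k}\omega_k(\ln n)^{k/2}.$$

The third term in braces is at most $2\|g\|_2^2+2\|b_{K,f}\|_2^2$, so it does not affect the asymptotics. Finally, $\ln n\sim\ln m$. □

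## 5. Further results

We first show that Theorem 2 is sharp in the exponent $p$ and, for $p=2$, in the rate. Part (iii) may be compared with Ritov and Bickel (1990), who found unattainable information bounds for nonlinear functionals.

**THEOREM 6.** *For each of the following statements there is a convex class of densities on $R^1$, bounded by 1, for which it holds.*

(i) *For a given $2<p<\infty$, $\Delta_n(p)=O(n^{-p/2})$, but the maximal risks of all kernel estimators are bounded away from zero, uniformly in $n$.*

(ii) *For a given sequence $L_n\to\infty$, $\Delta_n(2)=O(L_n/n)$, but the maximal risks of all kernel estimators are bounded away from zero, uniformly in $n$.*

(iii) *For a given $2<p<\infty$, $J_p<\infty$, but $\inf_n\Delta_n(p)>0$.*

We shall use Rosenthal's inequality: for independent centered variables and $p\ge2$,

$$E\Big|\sum\xi_i\Big|^p\le C_p\Big\{\Big(\sum E\xi_i^2\Big)^{p/2}+\sum E|\xi_i|^p\Big\}.$$

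**PROOF.** *The blocks.* As in secret sharing, an observation will usually disclose just one linear equation for an unknown label. Take a prime $q$, an integer $r\ge2$ and $0<\varepsilon\le1/2$. Divide an interval $\Omega$ of length $q$ into equal cells indexed by $(u,z)\in\mathbb F_q^r\times\mathbb F_q$. For $\ell\in\mathbb F_q^r$, let $B_\ell$ be the union of the cells $(u,\langle\ell,u\rangle)$. Each $B_\ell$ has measure 1, and two different ones meet in measure $1/q$. Take disjoint unit intervals $D_\ell$ outside $\Omega$ and put

$$f_\ell=(1-\varepsilon)1_{B_\ell}+\varepsilon1_{D_\ell}.$$

Place such blocks on disjoint intervals, with parameters $\varepsilon_j=2^{-j}$, $r_j$ and $q_j\to\infty$. Let $\Sigma$ be the convex hull of all the $f_\ell$. We work in one block. For $f\in\Sigma$, write $w_\ell$ for its weights in this block and $W=\sum w_\ell$.

Among any $h$ of the functions $f_\ell$, two or more are positive only on a set of measure at most $h^2/q$. Also

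$$\Big\|\sum a_\ell f_\ell\Big\|_2^2\le\sum a_\ell^2+q^{-1}\Big(\sum|a_\ell|\Big)^2.\tag{5.1}$$

Apply the first fact to the coefficients whose modulus exceeds a small level, and (5.1) to the rest. For $p\ge2$, uniformly over $\sum|a_\ell|\le3$, this gives

$$\Big\|\sum a_\ell f_\ell\Big\|_p\le\Big(\sum|a_\ell|^p\Big)^{1/p}+o(1),\qquad q\to\infty.\tag{5.2}$$

*Kernels suited to one density.* The weight $w_\ell$ has two unbiased estimators based on one observation, namely $\varepsilon^{-1}1_{D_\ell}$ and

$$\alpha_\ell=\frac{1_{B_\ell}-q^{-1}1_\Omega}{(1-\varepsilon)(1-q^{-1})}.$$

We have $|\alpha_\ell|\le4$ and $\int\alpha_\ell^2f\le16(w_\ell+2/q)$. For any set $H$ of labels, the kernel

$$K_H(x,y)=\sum_{\ell\in H}f_\ell(x)\alpha_\ell(y)+\varepsilon^{-1}\sum_{\ell\notin H}f_\ell(x)1_{D_\ell}(y)$$

satisfies (1.2) for $x$ in the block.

Let $p>2$. We claim that for block $j$ there is $\tau>0$, depending only on $j$ and $p$, with the following property. If $\operatorname{card}H\le h$, $w_\ell\le\tau$ outside $H$, and $q\ge q_0(j,h,p)$, then

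$$\int_{\text{block}}\sigma_{K_H,f}^p\le C_p(W+2^{-j}).\tag{5.3}$$

Indeed, the second sum in $K_H$ has second moment at most $g(x)/\varepsilon$, where $g=\sum_{\ell\notin H}w_\ell f_\ell$. Here $g\le1$, $\int g\le1$, and $\int g^2\le\tau+1/q$ by (5.1). Since $p>2$, the integral $\int g^{p/2}$ tends to zero with $\tau+1/q$.

The first sum contributes at most $C_p(W+h/q)$ on the set where only one $f_\ell$, $\ell\in H$, is positive. Elsewhere it contributes at most $(4h)^ph^2/q$. This proves (5.3).

*Proof of* (iii). Take $r_j=2^j$ and $q_j\ge q_0(j,1/\tau,p)$. Given $f$, use $H=\{\ell:w_\ell>\tau\}$ in every block. Summing (5.3) and applying (2.2) gives $J_p\le2C_p$.

Given $n$, choose a block with $2^j\ge2n$ and put the uniform prior on its densities $f_\ell$. With probability at least $1/2$, all observations fall in $\Omega$. The posterior is then uniform on an affine subspace of positive dimension. Distinct $f_\ell$ are at $L_p$ distance at least $1/2$. Hence any estimator has error at least $1/4$ with probability at least $1/4$.

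*Upper bounds in* (i) *and* (ii). Take $r_j=2$. In block $j$ we use different estimators for $n\ge n_j$ and for $n<n_j$. The number $n_j$ is chosen before $q_j$.

For (ii), choose $n_j$ so that $L_n\ge2^j$ for $n\ge n_j$. For these $n$, the kernel $K_\emptyset$ has risk at most $W/(\varepsilon n)\le WL_n/n$ on the block.

For (i), let $H$ consist of the labels for which $D_\ell$ contains at least a fraction $\varepsilon\tau/2$ of the first half of the sample. Then $\operatorname{card}H\le h=2/(\varepsilon\tau)$. The probability that $H$ misses some label with $w_\ell>\tau$ is at most $\tau^{-1}e^{-cn\varepsilon\tau}$. Apply $K_H$ to the second half. Since $\|K_H(\cdot,y)\|_p\le4h+1/\varepsilon$, Rosenthal's inequality and (5.3) bound the risk on the block by

$$C_pn^{-p/2}(W+2^{-j})+C_p(4h+1/\varepsilon)^p\big(n^{1-p}+\tau^{-1}e^{-cn\varepsilon\tau}\big).$$

Choose $n_j$ so that the last term is at most $2^{-j}n^{-p/2}$ for $n\ge n_j$.

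For $n<n_j$, in both cases, let $N_\ell$ be the number of observations in $B_\ell$, and put

$$\hat w_\ell=\frac{N_\ell\,1\{N_\ell\ge3\}}{(1-\varepsilon)n}.$$

Use the estimator $\sum\hat w_\ell f_\ell$, replaced by zero if $\sum\hat w_\ell>2$.

To analyze it, generate each observation by first drawing a label. Consider three observations in $\Omega$, with labels $\ell_i$ and cells $(u_i,\langle\ell_i,u_i\rangle)$. Except with probability $2/q$, the vectors $u_1,u_2$ are linearly independent. Then exactly one $B_\ell$ contains the first two observations.

If the three labels agree, $\ell$ is their common value. Otherwise number the observations in advance so that $\ell_1\ne\ell_3$. The event $\ell=\ell_3$ puts the first observation in $B_{\ell_3}$, which has probability $1/q$. If $\ell\ne\ell_3$, the third observation lies in $B_\ell$ with probability $1/q$.

Thus, outside an event of probability at most $n^3/q$, all the $\hat w_\ell$ are unchanged if $N_\ell$ counts only observations with label $\ell$. That count is binomial with parameters $n$ and $(1-\varepsilon)w_\ell$. With this count, Rosenthal's inequality gives

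$$E|\hat w_\ell-w_\ell|^p\le C_pn^{-p}\big((nw_\ell)^{p/2}+nw_\ell\big)\le 2C_pw_\ell n^{-p/2}.$$

By (5.2), a sufficiently large $q_j$ makes the risk on the block at most $C_pn^{-p/2}(W+2^{-j})$ for all $n<n_j$. Summing over the blocks proves both upper bounds.

*Failure of kernel estimators.* Let $r=2$, and let $x$ lie in a cell $(u,z)$ with $u\ne0$. Let $g$ be the average of the $q$ densities $f_\ell$ with $x\in B_\ell$, and $g'$ the average of the others. On every cell $(u',z')$ with $u'$ not a multiple of $u$, both equal $(1-\varepsilon)/q$. Hence

$$\|g-g'\|_1\le2(\varepsilon+1/q),\qquad\text{whereas}\quad g(x)-g'(x)\ge1/2.$$

Average the mean squared error of a kernel estimator at $x$ over each of the two groups, and let $e$ be the sum of the two averages. If $e<\infty$, then

$$\tfrac12-\sqrt{2e}\le\int K(x,y)(g-g')(y)\,dy\le\big\{2(\varepsilon+1/q)(2ne+2)\big\}^{1/2}.$$

For fixed $n$ and a sufficiently late block, this forces $e\ge1/32$. Each group contains at least a fraction $1/q$ of the labels. So the $p$th moment of the error at $x$, averaged over all labels, is at least $c/q$. The points $x$ considered have total measure at least $q/2$. The maximal risk is therefore at least $c/2$. □

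For $\Sigma_\Lambda$, the information bound is attained for $p>2$ as well, by letting the data select the kernel. Exact $L_p$ asymptotics for analytic functions were studied by Guerre and Tsybakov (1998) in white noise and by Stepanova (2011) for densities. For a fixed spectrum, the answer involves a weighted space of entire functions.

For $f\in\Sigma_\Lambda$, let $\mathscr H_f$ be the Hilbert space of real continuous functions $v$ with $\hat v=0$ outside $\Lambda$ and finite norm $(\int v^2/f)^{1/2}$. Let $\tau_f(x)$ be the norm of evaluation at $x$ in this space. Thus $\tau_f^2$ is the diagonal of its reproducing kernel.

**THEOREM 7.** *Let $\Lambda$ be a symmetric convex body, $\Sigma=\Sigma_\Lambda$ and $2<p<\infty$. Then*

$$\lim_nn^{p/2}\Delta_n(p)=\mu_p\sup_{f\in\Sigma_\Lambda}\int(\tau_f^2-f^2)^{p/2}dx<\infty.$$

**PROOF.** Denote the supremum by $S$.

*Lower bound.* Complete $f$ to an orthonormal basis $f,v_1,v_2,\dots$ of $\mathscr H_f$. Then $v_j\in L_1$, $\int v_j=0$ and $\sum v_j^2=\tau_f^2-f^2$.

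Take a Schwartz function $V$ with $\hat V=1$ on $\Lambda$. Take also $w\in\Sigma_\Lambda$ with $w\ge c(1+|x|)^{-k-1}$, obtained by convolving a member of the class with a density proportional to $(1+|x|)^{-k-1}$. Then $|v_j|=|V*v_j|\le Cw*|v_j|$. So $v_1,\dots,v_d$ are dominated by a multiple of one $g\in\Sigma_\Lambda$.

They therefore form a regular subfamily at $(1-\eta)f+\eta g$, with information matrix at most $(1-\eta)^{-1}\mathrm{Id}$. Apply (3.1), and let $\eta\to0$ and $d\to\infty$.

*The estimator.* Let $\mathscr K$ be the set of real $\varphi\in L_2\cap L_\infty$ with $\hat\varphi=1$ on $\Lambda$. In $L_2(f)$, the orthogonal complement of $\{\varphi\in L_2\cap L_\infty:\hat\varphi=0\text{ on }\Lambda\}$ is $\{v/f:v\in\mathscr H_f\}$. The projection theorem gives

$$\tau_f^2(x)=\inf_{\varphi\in\mathscr K}(\varphi^2*f)(x).\tag{5.4}$$

We use (5.4) to define $\tau_f$ for any bounded $f\ge0$.

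Choose $\varphi_1,\varphi_2,\dots$ dense in $\mathscr K$ in the $L_2$ norm, with $\hat\varphi_1=1_\Lambda$. Put

$$s_{f,M}^2=\min_{j\le M}\varphi_j^2*f-f^2.$$

Fix $M$. At each $x$, use the first $\lfloor\sqrt n\rfloor$ observations to select the $j\le M$ with the least empirical mean of $\varphi_j^2(x-X_i)$. Then average $\varphi_j(x-X_i)$ over the remaining observations. Given the selection, this estimator is unbiased.

Let $u=\sum_{j\le M}\varphi_j^2*f$, so that $\int u\le C_M$. By Rosenthal's inequality, the $p$th moment of the error at $x$, multiplied by $n^{p/2}$, is at most $C_M(u^{p/2}+n^{1-p/2}u)$. The set $\{u<\varepsilon\}$ thus contributes at most $C_M\varepsilon^{p/2-1}+o(1)$.

The complementary set has measure at most $C_M/\varepsilon$. All summands are uniformly bounded, so the law of large numbers and the convergence of moments in the central limit theorem hold uniformly in $f$ and $x$. Letting $n\to\infty$ and then $\varepsilon\to0$, we obtain

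$$\limsup_nn^{p/2}\Delta_n(p)\le\mu_pS_M,\qquad S_M=\sup_f\int s_{f,M}^p<\infty.$$

*Passage to $M=\infty$.* The sequence $S_M$ is nonincreasing. Choose $f_M$ attaining $S_M$ within $1/M$. The functions $u_M=\varphi_1^2*f_M$ are uniformly Lipschitz and have a common integral. Hence $\{u_M\ge\varepsilon\}$ is covered by a bounded number of unit balls. Outside this set, the integral of $s_{f_M,M}^p$ is at most $C\varepsilon^{p/2-1}$.

Pass to a subsequence and merge the balls that stay at bounded distance. We obtain a fixed number of balls of a fixed radius $R$, whose centers $z_{iM}$ move infinitely far apart. We may also assume that $f_M(z_{iM}+\cdot)\to g_i$ locally uniformly. The $g_i$ are nonnegative, their transforms vanish outside $\Lambda$, and $\sum_i\int g_i\le1$.

For each $j$, dominated convergence gives $\varphi_j^2*f_M(z_{iM}+x)\to\varphi_j^2*g_i(x)$. Consequently

$$\lim_MS_M\le\sum_i\int_{|x|\le R}(\tau_{g_i}^2-g_i^2)^{p/2}+C\varepsilon^{p/2-1}.\tag{5.5}$$

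Now consider the density

$$f=\sum_ig_i(\cdot-z_i)+\Big(1-\sum_i\int g_i\Big)w(\cdot-z_0)\in\Sigma_\Lambda.$$

By (5.4), $\tau_f(z_i+x)\ge\tau_{g_i}(x)$. As the points $z_0,z_1,\dots$ move apart, $f(z_i+x)\to g_i(x)$, because all the summands vanish at infinity. So the sum in (5.5) is at most $S$. Let $\varepsilon\to0$. □

## 6. Remarks and problems

1. Convexity cannot be omitted from Theorem 2. The normal location family has $\Delta_n(2)=O(1/n)$. A reproducing kernel of bounded integrated variance for this family would also serve its convex hull, contrary to Theorem 4.

2. Theorems 1 and 2 hold for the estimation of $Tf$, where $T$ is any linear map from the span of $\Sigma$ into $L_p(R^l)$, $1\le p\le2$. In the definitions and proofs, replace $f(x),h(x),v(x)$ by their images under $T$, and use the norm $\|f\|_1+\|Tf\|_p$. This covers derivatives and linear inverse problems.

3. For $1\le p<2$, the bounds in Theorem 2 differ by the factor $1/\mu_p\le\sqrt{\pi/2}$. We do not know whether the limit always equals $\mu_pV_p$. The difficulty is that we have no Lindeberg condition for the optimal kernel, uniformly over $\Sigma$.

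4. By Theorem 6, for $p>2$ a reproducing kernel with $V_p<\infty$ is not necessary for the parametric rate, and $J_p<\infty$ is not sufficient. A criterion for general convex classes in this range remains to be found. The case $p=\infty$ is not treated here.

## REFERENCES

DAVIS, K. B. (1977). Mean integrated square error properties of density estimates. *Ann. Statist.* **5** 530–535.

DELBAEN, F. and SCHACHERMAYER, W. (1994). A general version of the fundamental theorem of asset pricing. *Math. Ann.* **300** 463–520.

DEVROYE, L. and GYÖRFI, L. (1985). *Nonparametric Density Estimation: The $L_1$ View.* Wiley, New York.

DONOHO, D. L. and LIU, R. C. (1991). Geometrizing rates of convergence, III. *Ann. Statist.* **19** 668–701.

DONOHO, D. L., LIU, R. C. and MACGIBBON, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18** 1416–1437.

EFROIMOVICH, S. and PINSKER, M. S. (1982). Estimation of square-integrable probability density of a random variable. *Problems Inform. Transmission* **18** 175–189.

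GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

GUERRE, E. and TSYBAKOV, A. B. (1998). Exact asymptotic minimax constants for the estimation of analytical functions in $L_p$. *Probab. Theory Related Fields* **112** 33–51.

HASMINSKII, R. and IBRAGIMOV, I. (1990). On density estimation in the view of Kolmogorov's ideas in approximation theory. *Ann. Statist.* **18** 999–1010.

IBRAGIMOV, I. and HASMINSKII, R. (1982). On a density estimation within a class of entire functions. *Teor. Veroyatnost. i Primenen.* **27** 514–524.

IBRAGIMOV, I. and HASMINSKII, R. (1984). On nonparametric estimation of the value of a linear functional in Gaussian white noise. *Theory Probab. Appl.* **29** 18–32.

JUDITSKY, A. and NEMIROVSKI, A. (2009). Nonparametric estimation by convex programming. *Ann. Statist.* **37** 2278–2300.

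JUDITSKY, A. and NEMIROVSKI, A. (2018). Near-optimality of linear recovery from indirect observations. *Math. Stat. Learn.* **1** 171–225.

KIM, A. K. H. (2014). Minimax bounds for estimation of normal mixtures. *Bernoulli* **20** 1802–1818.

KIM, A. K. H. and GUNTUBOYINA, A. (2022). Minimax bounds for estimating multivariate Gaussian location mixtures. *Electron. J. Stat.* **16** 1461–1484.

POLYANSKIY, Y. and WU, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

RITOV, Y. and BICKEL, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* **18** 925–938.

SCHIPPER, M. (1996). Optimal rates and constants in $L_2$-minimax estimation of probability density functions. *Math. Methods Statist.* **5** 253–274.

SHROTRIYA, S. and NEYKOV, M. (2022). Revisiting Le Cam's equation: exact minimax rates over convex density classes. arXiv:2210.11436.

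STEPANOVA, N. (2011). On estimation of analytic density in $L_p$. arXiv:1110.1904.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

WATSON, G. S. and LEADBETTER, M. R. (1963). On the estimation of the probability density, I. *Ann. Math. Statist.* **34** 480–491.
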